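# On the Undecidability of Identifiability in Switching Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For hidden Markov models and for linear dynamical systems, an algorithm can decide whether a given model is determined by the law of its observations. Switching linear dynamical systems (SLDSs) combine the two, and no such test has been known when both the regime and the continuous state are hidden. We prove that none exists: identifiability of an SLDS with rational parameters is exactly as hard as the halting problem. This holds with scalar observations, a latent state of dimension 13, contractive dynamics, nondegenerate Gaussian noise and strictly positive transition probabilities. It is also undecidable whether a regime can be removed, and whether two SLDSs generate the same process. The last result holds even for two regimes chosen by a fair coin. For every model size, a finite observation window determines the law of the whole process, but no computable function bounds its length. The proofs treat the observations as a finite mixture over regime paths, and construct two systems whose mixtures cancel unless a counter machine halts.

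## 1. Introduction

The parameters of a latent variable model can be interpreted only if the data distribution determines them, up to the symmetries of the model. For the two classical models of sequential data, this can be tested.

Blackwell and Koopmans (1957) asked when two hidden Markov models (HMMs) generate the same process. For models with $K$ states, it suffices to compare $2K-1$ consecutive observations (Paz, 1971). The comparison takes polynomial time (Tzeng, 1992), and the equivalent models have an algebraic description (Ito et al., 1992). For linear dynamical systems, realisation theory gives a similar picture (Ho and Kalman, 1966). In both cases, an explicit window turns identifiability into a decidable statement about finitely many polynomial equations.

A *switching linear dynamical system* (SLDS) uses a hidden Markov chain to select the linear dynamics of a hidden continuous state. Existing identifiability results assume that the regimes are observed, that they persist for long periods, or that the emission is injective. This leaves the basic question open:

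> *Is there a checkable necessary and sufficient condition for an SLDS to be identifiable from its observations, and how long must the observed sequences be?*

We show that there is no such condition, and that the required length is finite but has no computable bound.

Section 2 reviews earlier work, and Section 3 introduces the model and the classical results that we use. Section 4 states our results on (i) identifiability, (ii) equivalence and the number of regimes, and (iii) observation windows. Complete proofs are in Appendices A and B.

**Why decidability matters.** Identifiability theory for switching models has advanced through sufficient conditions, with the natural aim of weakening them until they become necessary. Our results show that this aim cannot be reached for general emissions. Every sufficient condition that can be checked by an algorithm excludes some identifiable models, even when all maps are affine and all noise is Gaussian.

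## 2. Related Work

SLDSs go back at least to Ackerson and Fu (1970) and are widely used to segment time series (Ghahramani and Hinton, 2000; Fox et al., 2011; Linderman et al., 2017). When the switching signal is observed, Petreczky et al. (2010) give necessary and sufficient conditions for identifiability. For hidden switching, Vidal et al. (2002) give rank conditions under a minimum dwell time.

Balsells-Rodas et al. (2024, 2026a) prove identifiability of nonlinear switching models with weakly injective, piecewise affine emissions. They write the model as a finite mixture over regime paths and apply the linear independence criterion of Yakowitz and Spragins (1968). Lemma 10 below uses this reduction in the linear Gaussian case. Later work treats recurrent switching with invertible emissions (Balsells-Rodas et al., 2026b) and instantaneous effects among observed variables (Hulsman et al., 2026).

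Several quantitative questions about matrix products are undecidable. Examples are boundedness (Blondel and Tsitsiklis, 2000), threshold problems for probabilistic automata (Blondel and Canterini, 2003), and comparing the total variation distance of two HMMs with a threshold (Kiefer, 2018). Exact equivalence has tended to remain decidable, for example for HMMs with continuous observations (Darwin and Kiefer, 2020) and for polynomial automata (Benedikt et al., 2017).

Our reduction adapts three ideas from automata theory:

- Zero tests of a counter machine can be replaced by resets and one final check (Araki and Kasami, 1976; Dufourd et al., 1998).
- An illegal step can be made to annihilate a product (Benedikt et al., 2017).
- An integer $x\in\{0,\dots,N\}$ can be tested for zero through the factors $x-1,\dots,x-N$, as for register automata with polynomial substitution (Boiret et al., 2018).

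An SLDS has no tests, products of registers or substitution. We obtain their effect from cancellation between mixture components. The use of Hilbert's basis theorem on moments follows Belkin and Sinha (2010).

**Positioning.** To our knowledge, the following points are new.

- **Identifiability itself is undecidable.** Beyond comparing two given systems, we determine every competing system of the same size.
- **The hard systems are regular.** They are contractive and noisy, and their switching does not depend on the continuous state.
- **The difficulty lies in the growth of the model.** The problems of Blondel and Tsitsiklis (2000) and Blondel and Canterini (2003) are undecidable at a fixed size. Ours is solvable in polynomial time at every fixed size, so reductions of that kind cannot establish it.

## 3. Background

### 3.1 Switching Linear Dynamical Systems

Write $[K]=\{1,\dots,K\}$. An SLDS $\theta$ of *size* $(K,m,n)$ has regimes $s_1,s_2,\ldots\in[K]$, which form a Markov chain with initial law $\pi$ and transition matrix $P$. Its states $z_t\in\mathbb R^m$ and observations $x_t\in\mathbb R^n$ satisfy

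$$
z_0\sim\mathcal N(\mu,\Sigma),\qquad z_t=F_{s_t}(z_{t-1})+\eta_t\quad(t\ge1),\qquad x_t=g(z_t)+\nu_t\quad(t\ge0).
$$

Here $F_k(z)=A_kz+b_k$ and $g(z)=Cz+d$. Given the regimes, the variables $z_0$, $\eta_t\sim\mathcal N(0,Q_{s_t})$ and $\nu_t\sim\mathcal N(0,R)$ are independent. All covariances are positive semidefinite. An SLDS given to an algorithm has rational parameters.

For a path $u=k_1\cdots k_T$, put $F_u=F_{k_T}\circ\dots\circ F_{k_1}$ and

$$
z(u)=F_u(\mu),\qquad y(u)=g(z(u)),\qquad Y(u)=\big(y(\emptyset),y(k_1),y(k_1k_2),\dots,y(u)\big).
$$

We call the values $y(\cdot)$ *outputs*. The law of $Y(s_{1:T})$ is the *skeleton law* up to time $T$.

### 3.2 Finite Mixtures

The observations $x_{0:T}$ have law

$$
\sum_{u\in[K]^T}\Pr(u)\,\mathcal N\big(Y(u),\Gamma(u)\big), \tag{1}
$$

where $\Gamma(u)$ is their covariance given the path $u$.

**Proposition 1 (Yakowitz and Spragins, 1968).** *Finitely many distinct nondegenerate Gaussian laws on a Euclidean space are linearly independent.*

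### 3.3 Counter Machines and Decidability

A *two-counter machine* has states $0,\dots,H$, with $H\ge1$. It starts in state $0$ with both counters equal to zero, and it halts on reaching $H$. Each state $q<H$ carries one of two kinds of instruction, which we describe by edges.

- An *increment* of counter $i\in\{1,2\}$ is one edge $(q,\mathrm{inc}_i,q')$.
- A *test* of counter $i$ is a pair of edges. The edge $(q,\mathrm{zero}_i,q')$ is taken if the counter is zero. Otherwise $(q,\mathrm{dec}_i,q'')$ is taken and the counter decreases by one.

If the machine halts, its sequence of edges is the *halting run*. By prefixing a dummy test, we may assume that no edge leads from $0$ to $H$. A halting run then has length at least two.

A problem is $\Sigma_1$-complete if it is recursively enumerable and the halting problem many-one reduces to it. It is $\Pi_1$-complete if its complement is $\Sigma_1$-complete. Both kinds are undecidable.

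**Proposition 2 (Minsky, 1967).** *Halting of two-counter machines is $\Sigma_1$-complete.*

**Proposition 3 (Tarski, 1951).** *Every first-order formula over the ordered field $\mathbb R$ with rational coefficients can be effectively converted to an equivalent quantifier-free formula with rational coefficients. In particular, the truth of such sentences is decidable.*

## 4. Identifiability Analysis

**Definition 4.** Two SLDSs are *equivalent* if they give $x_{0:T}$ the same law for every $T$. Two SLDSs $\theta,\theta'$ of the same size are *isomorphic* if there are a permutation $\tau$ of $[K]$ and an affine bijection $h$ of $\mathbb R^m$ such that

$$
\pi'_{\tau(k)}=\pi_k,\quad P'_{\tau(k)\tau(l)}=P_{kl},\quad h(\mu')=\mu,\quad h\circ F'_{\tau(k)}=F_k\circ h,\quad g\circ h=g'
$$

for all $k,l$. An SLDS is *identifiable* if every equivalent SLDS of the same size, with real parameters, is isomorphic to it.

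This is identifiability up to permutations and affine transformations. We treat the covariances as nuisance parameters, since they are typically not determined even when $K=1$. Remark 6 covers a convention that includes them.

### 4.1 Undecidability of Identifiability

**Theorem 5 (Undecidability of identifiability).** *Deciding whether a given SLDS is identifiable is $\Sigma_1$-complete. It remains so for systems with the following properties:*

- *(h1) the observations are scalar and the latent dimension is $13$;*
- *(h2) all entries of $\pi$ and $P$ are positive;*
- *(h3) $\|A_k\|_2\le1/2$ for every $k$;*
- *(h4) $\Sigma=I$, $R=1$ and $\frac34I\preceq Q_k\preceq I$ for every $k$.*

*Proof sketch.* The full proof is in Appendix A. From a counter machine we compute two non-isomorphic systems $\theta_+$ and $\theta_-$, whose dynamics differ in one sign.

1. We choose the noise so that $\Gamma(u)$ does not depend on $u$. The two systems are then equivalent exactly when their skeleton laws agree (Lemma 10).
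2. Regimes carry hidden fair coins, and the sign reaches the output only after multiplication by their parity. The coins also enter the outputs linearly. The sign is undetectable exactly when some coin has coefficient zero (Lemma 11).
3. The regime path guesses a run of the machine. Every error in the guess makes some coefficient vanish (Lemma 12). Hence $\theta_+$ and $\theta_-$ are equivalent exactly when the machine does not halt (Lemma 14).
4. Additional regimes expose all other parameters of the dynamics. Every system equivalent to $\theta_+$ is isomorphic to $\theta_+$ or $\theta_-$ (Lemma 15).

**Simulating a zero test.** A coin with coefficient $c$ enforces the condition $c\ne0$, since otherwise it erases the sign. A counter machine also needs the opposite condition. Whenever the guessed run claims that a counter is zero, we move the counter's content to an error register $E$. After $N$ steps with no illegal decrement, $E\in\{0,\dots,N\}$. At step $i$ we toss a coin whose coefficient in the last output is $E-i$, where $E$ is the *final* error. All these coefficients are nonzero exactly when $E=0$. By linearity, four coordinates suffice to store the joint effect of all these coins.

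**Remark 6.** Undecidability persists if $R$ is known and the other covariances must be identified too, with $\Sigma=Q_k=0$ in the hard instances. In that version, $\theta_+$ and $\theta_-$ differ in a single entry of a single matrix. See Appendix A.7.

### 4.2 Equivalence and the Number of Regimes

The next result answers the question of Blackwell and Koopmans for SLDSs.

**Theorem 7 (Undecidability of equivalence).** *Deciding whether two given SLDSs are equivalent is $\Pi_1$-complete. It remains so under (h2)–(h4) in each of the following cases:*

- *(i) $m=13$ and $n=1$;*
- *(ii) $K=2$, $n=1$, the regimes are independent fair coin tosses, and the two systems differ only in one coordinate of $\mu$.*

**Corollary 8 (Number of regimes).** *It is undecidable whether a given SLDS satisfying (h1)–(h4) is equivalent to one with the same latent dimension and fewer regimes.*

### 4.3 Observation Windows

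Let $T^*(K,m,n)$ be the least $T$ such that any two SLDSs of size $(K,m,n)$ with the same law of $x_{0:T}$ are equivalent.

**Theorem 9 (Finite windows with no computable bound).**

- *(i) For every size, $T^*(K,m,n)$ is finite. At each fixed size, equivalence and identifiability are decidable in polynomial time.*
- *(ii) Neither $K\mapsto T^*(K,13,1)$ nor $m\mapsto T^*(2,m,1)$ is bounded by a computable function.*

For scalar observations, equivalence is therefore decidable once both $K$ and $m$ are fixed, while fixing only one of them does not suffice in general. Part (ii) is also a statistical limitation. The two systems in its proof cannot be told apart from any number of sequences shorter than the running time of the machine.

## 5. Conclusions

SLDSs admit no algorithmic test for identifiability or equivalence, and no computable bound on the length of the sequences that must be observed. Both of their constituent models admit such tests and bounds.

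Our hard instances rely on exact cancellations, so they do not conflict with identifiability of generic systems. We have not minimised the dimension $13$. For two regimes, we prove that equivalence is undecidable and leave identifiability open. Our rigidity argument also uses the initial distribution, and we do not treat identifiability within the class of stationary SLDSs.

## Appendix A. Proof of Theorem 5

**Outline.** The proof has four parts.

1. We reduce equality of observation laws to equality of skeleton laws (A.1).
2. We encode a counter machine in the coefficients of hidden coins (A.2).
3. We construct $\theta_\pm$ and determine when they are equivalent (A.3 and A.4).
4. We exclude all other competitors and conclude (A.5 and A.6).

### A.1 From observations to skeletons

Call an SLDS with $n=1$ *white* if the following hold:

- $g(z)$ is the last coordinate of $z$;
- every $A_k$ has zero last column and satisfies $\|A_k\|_2\le1/2$;
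- $\Sigma=I$, $R=1$ and $Q_k=I-A_kA_k^\top$.

White systems satisfy (h3) and (h4).

**Lemma 10.** *For any SLDS, the law of $x_{0:T}$ determines the law of $(Y(s_{1:T}),\Gamma(s_{1:T}))$, and hence the skeleton law up to time $T$. Conversely, two white systems with the same skeleton law up to time $T$ have the same law of $x_{0:T}$.*

*Proof.* Convolve (1) with $\mathcal N(0,I)$. The components become the nondegenerate Gaussians $\mathcal N(Y(u),\Gamma(u)+I)$. By Proposition 1, the total weight of each distinct component is determined.

In a white system, induction gives $\operatorname{Cov}(z_t\mid s_{1:T})=I$ for every $t$. For $t'<t$,

$$
\operatorname{Cov}(x_t,x_{t'}\mid s_{1:T})=CA_{s_t}\cdots A_{s_{t'+1}}C^\top=0,
$$

because $A_kC^\top=0$. Thus $\Gamma(u)=2I$, and (1) is the skeleton law convolved with $\mathcal N(0,2I)$. ∎

### A.2 Encoding a machine in hidden coins

For a bit vector $\varepsilon$, let $|\varepsilon|$ be its number of ones.

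**Lemma 11 (Parity).** *Let $\gamma_1,\dots,\gamma_D$ be vectors in a Euclidean space, and let $\varepsilon$ be uniform on $\{0,1\}^D$. Put $X=\sum_i\varepsilon_i\gamma_i$ and $S=(-1)^{|\varepsilon|}$. Then $(X,S)$ and $(X,-S)$ have the same law if and only if some $\gamma_i$ is zero.*

*Proof.* If $\gamma_i=0$, flipping $\varepsilon_i$ preserves $X$ and negates $S$. Conversely, equality of the laws implies that for every $\omega$,

$$
0=\mathbb E\big[Se^{\langle\omega,X\rangle}\big]=\prod_{i=1}^D\frac{1-e^{\langle\omega,\gamma_i\rangle}}2 .
$$

If all $\gamma_i$ are nonzero, this fails for any $\omega$ orthogonal to none of them. ∎

Fix a two-counter machine. Its *work vector* is

$$
\xi=(r,\bar r,p,\sigma)\in\mathbb R^4\times\mathbb R^4\times\mathbb R\times\mathbb R=\mathbb R^{10},
$$

where the coordinates of $r$ and $\bar r$ are indexed by $0,1,2,3$. For $\lambda\in\mathbb R$, the initial work vector is

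$$
\xi^\lambda=\big((1,0,0,0),\,0,\,0,\,\lambda\big).
$$

For each edge $e$, define a linear map $J_e$ on $\mathbb R^4$ according to its operation:

- $\mathrm{inc}_i$ adds $r_0$ to $r_i$;
- $\mathrm{dec}_i$ subtracts $r_0$ from $r_i$;
- $\mathrm{zero}_i$ adds $r_i$ to $r_3$ and then sets $r_i$ to zero.

Put $J_e^-r=J_er-(0,0,0,r_0)$. Let $i(e)=i$ if the operation is $\mathrm{dec}_i$, and $i(e)=0$ otherwise.

Each *machine letter* $\ell$ has a linear update $M_\ell$ and a linear readout $c_\ell$. There are two kinds.

**Edge letters** are pairs $\ell=(e,\varepsilon)$, where $e=(q,\mathrm{op},q')$ is an edge and $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{H+1})$ is a vector of bits, called coins. Set

$$
M_\ell\xi=\big(J_e^-r,\ \ J_e\bar r+\varepsilon_{H+1}J_e^-r,\ \ q'r_0,\ \ (-1)^{|\varepsilon|}\sigma\big),
$$

$$
c_\ell(\xi)=\sum_{0\le j\le H,\ j\ne q}\varepsilon_j(p-jr_0)+\varepsilon_q\,r_{i(e)} .
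$$

**Read letters** are pairs $\ell=(\mathrm{read},\varepsilon)$ with coins $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{H-1})$. Set $M_\ell=0$ and

$$
c_\ell(\xi)=3\Big[\sum_{j=0}^{H-1}\varepsilon_j(p-jr_0)+\bar r_3\Big]+(-1)^{|\varepsilon|}\sigma .
$$

The coordinate $\sigma$ never affects the other nine coordinates, and it enters $c_\ell$ only for read letters.

**Lemma 12 (Simulation).** *Fix any edges $e_1,\dots,e_N$, with $N\ge0$. Starting from $\xi^\lambda$, apply the letters*

$$
(e_1,\varepsilon^1),\ \dots,\ (e_N,\varepsilon^N),\ (\mathrm{read},\varepsilon^{N+1})
$$

*with independent fair coins, and record $c_\ell(\xi)$ before each update. The joint law of the records is the same for $\lambda=1$ and $\lambda=-1$ if and only if $e_1\cdots e_N$ is not the halting run.*

*Proof.* Define integers $a_{t,1},a_{t,2},E_t$ by

$$
(1,a_{t,1},a_{t,2},E_t)=J_{e_t}\cdots J_{e_1}(1,0,0,0),
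$$

and put $a_{t,0}=1$. Let $q_t$ and $p_t$ be the source and target of $e_t$, and put $p_0=0$. Every $J_e$ fixes $(0,0,0,1)$. By induction, after $t\le N$ letters we have $p=p_t$ and

$$
r=(1,a_{t,1},a_{t,2},E_t-t),\qquad \bar r=\sum_{i=1}^t\varepsilon^i_{H+1}\,(1,a_{t,1},a_{t,2},E_t-i).
$$

Let $S$ be $-1$ raised to the sum of all the coins. The records are $X_1,\dots,X_N$ and $3X_{N+1}+\lambda S$, where

$$
X_t=\sum_{0\le j\le H,\ j\ne q_t}\varepsilon^t_j\,(p_{t-1}-j)+\varepsilon^t_{q_t}\,a_{t-1,i(e_t)}\qquad(t\le N),
$$

$$
X_{N+1}=\sum_{j=0}^{H-1}\varepsilon^{N+1}_j(p_N-j)+\sum_{i=1}^N\varepsilon^i_{H+1}(E_N-i).
$$

Since $X_{N+1}$ is an integer and $\lambda S=\pm1$, the records and the pair $(X,\lambda S)$ determine each other. Each coin occurs exactly once in these formulas, with a deterministic coefficient. By Lemma 11, the two laws differ exactly when all coefficients are nonzero. As every $p_t$ lies in $\{0,\dots,H\}$, this means:

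- (a) $p_{t-1}=q_t$ for every $t\in[N]$, and $p_N=H$;
- (b) every decrement is applied to a nonzero counter;
- (c) $E_N\notin\{1,\dots,N\}$.

The halting run satisfies (a)–(c), with $E_N=0$.

Conversely, assume (a)–(c). By (b), the counters remain nonnegative, so $E_t$ is nondecreasing. The sum $a_{t,1}+a_{t,2}+E_t$ increases by at most one per step, so $0\le E_N\le N$. By (c), $E_N=0$. Hence every zero edge is applied to a zero counter. Together with (a) and (b), this makes $e_1\cdots e_N$ the halting run. ∎

### A.3 The systems $\theta_+$ and $\theta_-$

**Regimes.** Let $\Lambda_0$ be the number of machine letters, and put $L=\Lambda_0+2$. Add *probe letters* $(j,i)$ for $j\in[11]$ and $i\in[L]$. Those with $j=11$ are called *arming* letters. This gives $\Lambda=\Lambda_0+11L$ letters.

Each of these letters $\ell$ gives two regimes, $(\ell,0)$ and $(\ell,1)$. There is one further regime $\star$, whose letter we also denote by $\star$. Number the regimes $1,\dots,K$, where $K=2\Lambda+1$, and set

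$$
P_{k,\star}=\frac1{\Lambda+1},\qquad P_{k,(\ell,0)}=\frac1{(k+1)(\Lambda+1)},\qquad P_{k,(\ell,1)}=\frac k{(k+1)(\Lambda+1)} .
$$

Let $\pi$ be the first row of $P$. Then (h2) holds, together with two further properties:

- (p1) the letters of $s_1,s_2,\dots$ are independent and uniform on the $\Lambda+1$ possibilities;
- (p2) different rows of $P$ have different smallest entries.

**Dynamics.** The state is $z=(\xi,\beta,\alpha,o)\in\mathbb R^{13}$, and $g(z)=o$. Number the coordinates of $\xi$ as $\xi_1,\dots,\xi_{10}$, so that $\xi_1=r_0$ and $\xi_{10}=\sigma$. Let $\mathbf 1_j$ be the $j$th unit vector of $\mathbb R^{10}$, and define

$$
\psi_1(z)=\xi_1-1,\qquad\psi_j(z)=\xi_j\ \ (2\le j\le9),\qquad\psi_{10}(z)=0,\qquad\psi_{11}(z)=\alpha .
$$

For constants $\rho,\delta>0$ chosen below, put $\mu=(0,\rho,0,0)$. The map $F_k(z)=(\xi^+,\beta^+,\alpha^+,o^+)$ is given by the following table.

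| Letter of regime $k$ | $\xi^+$ | $\beta^+$ | $\alpha^+$ | $o^+$ |
|---|---|---|---|---|
| machine letter $\ell$ | $\rho M_\ell\xi$ | $\rho\beta$ | $0$ | $\rho\,(k\beta+c_\ell(\xi))$ |
| $(j,i)$ with $j\le10$ | $\delta\mathbf 1_j$ | $\rho\beta$ | $0$ | $\rho\,(k\beta+i\psi_j(z))$ |
| $(11,i)$ | $0$ | $\rho\beta$ | $1/\rho$ | $\rho\,(k\beta+i\psi_{11}(z))$ |
| $\star$ | $\rho\alpha\,\xi^\lambda$ | $\rho(1-\rho\alpha)$ | $0$ | $\rho k\beta$ |

The term $k\beta$ lets the output display the regime. An arming letter followed by $\star$ sets $\beta=0$ and starts the machine from $\xi^\lambda$.

All these maps are affine and ignore $o$. For $\lambda=\pm1$ and $\rho\le1$, the entries of their linear parts are bounded by a computable constant times $\rho$, independently of $\delta$. Choose $1/\rho$ to be an integer greater than $K$, large enough that $\|A_k\|_2\le1/2$ for all $k$ and both signs.

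Call a state $z$ *transparent* if $k\mapsto g(F_k(z))$ is injective. Call a path *safe* if it has length at most three and contains no arming regime immediately followed by $\star$.

**Lemma 13.** *For safe $u$, the state $z(u)$ does not depend on $\lambda$. One can compute a rational $\delta>0$ for which all these states are transparent.*

*Proof.* Along a safe path, $\star$ is applied only when $\alpha=0$, which proves the first claim.

Suppose that $\delta=0$. Then every safe path ends in a state with $\xi=0$, $0<\beta\le\rho$ and $\alpha\in\mathbb Z$. At such a state, $g(F_k(z))/\rho$ is an integer plus $k\beta$, and $0<k\beta<1$. Its fractional part determines $k$, so the state is transparent.

Transparency is an open condition, there are finitely many safe paths, and $z(u)$ is continuous in $\delta$. A search through $\delta=1,\frac12,\frac13,\dots$ therefore succeeds. ∎

Fix this $\delta$. Let $\theta_+$ and $\theta_-$ be the white systems with these dynamics, for $\lambda=1$ and $\lambda=-1$ respectively. They are rational, are computable from the machine, and satisfy (h1)–(h4).

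### A.4 When the two systems are equivalent

The *action* of a regime is its letter with the coins erased. It is an edge, "read", a probe letter or $\star$. A word of actions is *revealing* if it contains, consecutively, an arming letter, $\star$, the halting run and "read".

**Lemma 14.**

- *(i) Let each occurrence of $\star$ use its own sign $\lambda\in\{\pm1\}$. Given a word of actions that is not revealing, the conditional skeleton law does not depend on these signs.*
- *(ii) If the machine does not halt, then $\theta_+$ and $\theta_-$ are equivalent.*
- *(iii) If it halts in $N$ steps, their skeleton laws agree up to time $N+2$ and differ at time $N+3$.*

*Proof.* (i) Cut the word after each $\star$ into blocks. The action $\star$ corresponds to a single regime. By the Markov property, the regime paths in different blocks are therefore independent given the actions. By (p1), the coins are independent and fair given the actions.

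We have $\alpha=1/\rho$ immediately after an arming letter, and $\alpha=0$ at all other times. Call a block a *machine block* if it is immediately preceded by an arming letter and $\star$. Such a block starts from $(\xi,\beta,\alpha)=(\xi^\lambda,0,0)$, and every other block starts from $(0,\rho,0)$. Since the dynamics ignore $o$, the outputs of different blocks are conditionally independent. Only machine blocks involve a sign.

Consider a machine block. Its outputs are all computed from states with $\beta=0$, so they depend on its regimes only through their letters. Let $e_1\cdots e_N$ be its longest initial sequence of edge actions. The corresponding outputs do not involve $\lambda$. There are three cases.

- The word ends there, or the next action is $\star$, whose output is zero. Then no output of the block involves $\lambda$.
- The next action is a probe. Its output does not involve $\sigma$, and it overwrites $\xi$. Again no output involves $\lambda$.
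- The next action is "read". The first $N+1$ outputs are the records of Lemma 12, with the $t$th multiplied by $\rho^t$. The word is not revealing, so their law does not depend on $\lambda$. Afterwards $(\xi,\beta,\alpha)=0$, and the remaining outputs of the block are functions of later letters. They are conditionally independent of the first $N+1$ outputs and do not involve $\lambda$.

(ii) If the machine does not halt, no word is revealing. Apply (i) and Lemma 10.

(iii) No word of length at most $N+2$ is revealing. Exactly $L$ words of length $N+3$ are revealing, and they differ only in their initial arming letter.

Consider the difference between the laws of the last $N+1$ outputs under $\theta_+$ and $\theta_-$. By (i), the words that are not revealing contribute zero. Each revealing word contributes a positive multiple of the same signed measure, which is nonzero by Lemma 12. Hence the difference is nonzero. ∎

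### A.5 Excluding all other competitors

We first choose paths that span and separate the states, as in classical realisation theory (Ho and Kalman, 1966). For $j\in[11]$, let $k_j$ be a regime with letter $(j,1)$, and write $a=k_{11}$. Let $k_{12}$ and $k_{13}$ be the two regimes of the read letter whose coins are all zero. Put

$$
U=\{\emptyset,k_1,\dots,k_{13}\},\qquad V=\{\emptyset,k_1,\dots,k_{12}\}.
$$

These sets have the following properties.

- **(r1) The 14 points $z(u)$, $u\in U$, form an affine basis of $\mathbb R^{13}$.** The difference $z(k_{13})-z(k_{12})$ is a nonzero vector in the $o$ direction. Modulo that direction, subtracting $z(k_{12})$ from $z(\emptyset)$, from $z(k_j)$ with $j\le10$, and from $z(a)$ gives nonzero vectors in the $\beta$, $\xi_j$ and $\alpha$ directions, respectively.
- **(r2) The map $O(z)=(g(F_v(z)))_{v\in V}$ is an affine bijection of $\mathbb R^{13}$.** The empty path gives $o$, and $k_{10}$ gives $\beta$. The paths $k_1,\dots,k_9$ and $a$ then give $\xi_1,\dots,\xi_9$ and $\alpha$. Finally, $k_{12}$ gives $3\bar r_3+\sigma$, and hence $\sigma$.

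**Lemma 15 (Rigidity).** *The systems $\theta_+$ and $\theta_-$ are not isomorphic. Every SLDS $\theta'$ of size $(K,13,1)$ with the same skeleton law as $\theta_+$ up to time $4$ is isomorphic to one of them.*

*Proof.* The outputs $y(k)$, $k\in[K]$, are distinct and are the same in $\theta_+$ and $\theta_-$. An isomorphism between these systems therefore has $\tau=\mathrm{id}$. Its affine map then fixes $z(u)$ for all $u\in U$, so it is the identity by (r1). This is impossible, because the two maps $F_\star$ differ.

Now consider $\theta'$. Primed symbols refer to $\theta'$ and unprimed symbols to $\theta_+$.

**Step 1: matching paths.** Call $u$ *traceable* if $|u|\le4$ and $z(v)$ is transparent for every proper prefix $v$ of $u$. We claim that a traceable $u$ is the only path of $\theta_+$ with output sequence $Y(u)$, and that exactly one path $\hat u$ of $\theta'$ has this output sequence. It follows that $\Pr'(\hat u)=\Pr(u)$.

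The claim holds for the empty path. Suppose that it holds for $v$, that $|v|\le3$, and that $z(v)$ is transparent. Given the outputs $Y(v)$, the next output of $\theta_+$ takes $K$ distinct values, each with positive probability. The same must hold for $\theta'$. As $\hat v$ has only $K$ extensions by one regime, each value arises from exactly one of them. This proves the claim by induction.

For nonempty $v$, comparing the probabilities of these values gives one more fact:

> $(\dagger)$ The row of $P'$ at the last regime of $\hat v$ is a rearrangement of the row of $P$ at the last regime of $v$.

**Step 2: matching regimes.** Relabel $\theta'$ so that $\hat k=k$ for paths of length one. Then $\pi'=\pi$. Every $z(k)$ is transparent, so by $(\dagger)$, row $k$ of $P'$ is a rearrangement of row $k$ of $P$.

Let $u$ be a nonempty safe path. Its prefixes are safe, so $u$ is traceable and $z(u)$ is transparent. By $(\dagger)$ and (p2), $\hat u$ and $u$ end in the same regime. Applying this to every prefix gives

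$$
\hat u=u\quad\text{and}\quad y'(u)=y(u)\qquad\text{for all safe }u. \tag{2}
$$

The only paths of length two that are not safe are $k\star$, with $k$ an arming regime. They are traceable, and all other extensions of $k$ are matched by (2). By elimination, $\widehat{k\star}=k\star$. Thus all paths of length two are matched, and $P'=P$.

**Step 3: matching coordinates.** Put $O'(z)=(g'(F'_v(z)))_{v\in V}$. For $u\in U$ and $v\in V$, the path $uv$ is safe. Hence (2) gives

$$
O'(z'(u))=O(z(u))\qquad(u\in U).
$$

By (r1) and (r2), the right-hand sides form an affine basis. So the affine map $O':\mathbb R^{13}\to\mathbb R^{13}$ is bijective. Change coordinates in $\theta'$ by $O^{-1}\circ O'$. We then have $O'=O$ and $z'(u)=z(u)$ for $u\in U$. In particular, $g'=g$ and $\mu'=\mu$.

Let $u\in U$ and $k\in[K]$, with $(u,k)\ne(a,\star)$. Then $ukv$ is safe for every $v\in V$. By (2) and (r2),

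$$
F'_k(z(u))=F_k(z(u)).
$$

By (r1), $F'_k=F_k$ for all $k\ne\star$. Moreover, $F'_\star$ agrees with $F_\star$ at every point of the affine basis except possibly $z(a)$.

**Step 4: the remaining point.** Write

$$
\zeta=F_\star(z(a))=(\xi^1,0,0,o),\qquad\zeta'=F'_\star(z(a))=(\xi',\beta',\alpha',o').
$$

Since $\widehat{a\star}=a\star$, we have $o'=o$. For the same reason, $g(F'_k(\zeta'))$ and $g(F_k(\zeta))$ have the same law when $k$ is drawn from row $\star$ of $P$.

At $\zeta$, all probes and $\star$ give output zero, and the other outputs depend only on the machine letter. The common law therefore has at most $\Lambda_0+1<L$ atoms.

At $\zeta'$, the regimes $k$ with letters $(10,i)$ give outputs $\rho k\beta'$. If $\beta'\ne0$, these are $2L$ distinct atoms, so $\beta'=0$. For each $j$, the letters $(j,i)$, $i\in[L]$, now give outputs $\rho i\psi_j(\zeta')$. The same count forces $\psi_j(\zeta')=0$. Consequently,

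$$
\zeta'=(\xi^{\lambda},0,0,o)\qquad\text{for some }\lambda\in\mathbb R .
$$

The other points of the affine basis have $\alpha=0$. By (r1), $F'_\star$ is therefore the map in the table with this value of $\lambda$.

The outputs at $\zeta$ and $\zeta'$ can now differ only for read letters. For those letters they equal $\rho(3X+S)$ and $\rho(3X+\lambda S)$ respectively, where

$$
X=-\sum_{j=0}^{H-1}j\varepsilon_j,\qquad S=(-1)^{|\varepsilon|}.
$$

The coins are fair, and flipping $\varepsilon_0$ shows that $\mathbb E[XS]=0$. Equality of the second moments gives $\lambda^2=1$. Thus $\theta'$ is isomorphic to $\theta_+$ or $\theta_-$. ∎

### A.6 Conclusion

**Lemma 16.** *For each size there is an integer $D$ with the following property. Two SLDSs of that size are equivalent if and only if their moments of $x_{0:D}$ of order at most $D$ agree.*

*Proof.* By (1) and the formula for Gaussian moments, every joint moment of finitely many observations is a polynomial $f(\theta)$ with rational coefficients. Consider the ideal of $\mathbb Q[\theta,\theta']$ generated by all differences $f(\theta)-f(\theta')$. By Hilbert's basis theorem, finitely many of these differences generate it. Let $D$ bound their orders and time indices.

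If these differences vanish at a pair of systems, then all moments agree. A finite Gaussian mixture has a moment generating function that is finite everywhere, so its moments determine it. The converse is immediate. ∎

*Proof of Theorem 5.* If the machine does not halt, $\theta_-$ is equivalent to $\theta_+$ by Lemma 14(ii). It is not isomorphic to $\theta_+$ by Lemma 15. Thus $\theta_+$ is not identifiable.

If the machine halts, let $\theta'$ be equivalent to $\theta_+$ and of the same size. By Lemma 10 they have the same skeleton laws. By Lemma 15, $\theta'$ is isomorphic to $\theta_+$ or $\theta_-$. Isomorphisms preserve skeleton laws, so Lemma 14(iii) excludes $\theta_-$. Thus $\theta_+$ is identifiable. Proposition 2 now gives $\Sigma_1$-hardness.

For membership in $\Sigma_1$, fix a rational $\theta$. For each $D$, consider the statement:

> Every real SLDS of the same size whose moments of $x_{0:D}$ of order at most $D$ agree with those of $\theta$ is isomorphic to $\theta$.

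This is a first-order sentence over $\mathbb R$, computable from $\theta$ and $D$, so it is decidable by Proposition 3. If it holds for some $D$, then $\theta$ is identifiable. If $\theta$ is identifiable, it holds for the $D$ of Lemma 16. Testing $D=1,2,\dots$ therefore terminates exactly on identifiable inputs. ∎

### A.7 Proof of Remark 6

Use the same dynamics with $\Sigma=Q_k=0$ and $R=1$. Then $\Gamma(u)=I$ for all $u$, so the reduction is unchanged. It remains to determine the covariances of a competitor with $R'=1$ when the machine halts.

We may assume that the competitor has the same chain, dynamics and emission as $\theta_+$. All paths have positive probability, so Lemma 10 gives $\Gamma'(u)=I$ for every $u$. Hence $g(z_t)$ has variance zero given any path.

Extend the path by a nonempty $v\in V$. The new process noise is independent of $z_t$, so $g(F_v(z_t))$ also has conditional variance zero. By (r2), $z_t$ has conditional covariance zero. Taking $t=0$ and $t=1$ gives $\Sigma'=0$ and $Q'_k=0$ for every $k$. ∎

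## Appendix B. Proofs of the Remaining Results

### B.1 Proof of Theorem 7

Two systems are inequivalent exactly when some moment differs. The moments of rational systems are computable rational numbers, so equivalence is in $\Pi_1$. Case (i) follows from Lemmas 10 and 14 and Proposition 2.

For case (ii), take only the machine letters of Appendix A.2. Add null letters, with $M_\ell=0$ and $c_\ell=0$, until there are $2^B$ letters for some $B\ge2$. Identify the letters with bit strings of length $B$.

The state consists of a block $\xi_u\in\mathbb R^{10}$ for each bit string $u$ of length less than $B$, followed by an output coordinate $o$. Regime $s\in\{0,1\}$ acts by

$$
\xi^+_{us}=\rho\,\xi_u,\qquad\xi^+_{u(1-s)}=0\qquad(|u|\le B-2),
$$

$$
\xi^+_\emptyset=\rho\sum_{|u|=B-1}M_{us}\xi_u,\qquad o^+=\rho\sum_{|u|=B-1}c_{us}(\xi_u).
$$

The regimes are independent and fair. The initial mean has $\xi_\emptyset=\xi^\lambda$ and all other coordinates zero. Choose a rational $\rho>0$ so that both matrices have norm at most $1/2$, and choose the covariances so that the system is white.

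At time $t$, the only block of the noiseless state that can be nonzero is the one indexed by the last $t\bmod B$ regimes. The system therefore applies one independent uniform letter every $B$ steps. Its output at time $iB$ is $\rho^{iB}$ times the readout of the $i$th letter, applied to the unscaled work vector. All other outputs are zero. After the first read or null letter, the work vector remains zero.

By Lemma 12, the conditional skeleton law given the actions depends on $\lambda=\pm1$ only if the actions begin with the halting run followed by "read". If the machine does not halt, the two systems are thus equivalent by Lemma 10.

If it halts in $N$ steps, the skeleton laws agree before time $(N+1)B$. Exactly one action word of length $N+1$ contributes a nonzero difference, so they differ at that time. By Lemma 10, the systems are not equivalent. ∎

### B.2 Proof of Corollary 8

Form a white system $\bar\theta$ with $K+1$ regimes by splitting $\star$ into two regimes, which use $\lambda=1$ and $\lambda=-1$. Each receives half of the initial and incoming probability of $\star$. Both keep its outgoing probabilities and use its number $k$ in the formula for $o^+$. Thus $\bar\theta$ draws an independent fair sign at each occurrence of $\star$, and it satisfies (h1)–(h4).

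If the machine does not halt, Lemmas 14(i) and 10 show that $\bar\theta$ is equivalent to $\theta_+$, which has $K$ regimes.

Suppose that the machine halts in $N\ge2$ steps. Suppose also that $\bar\theta$ is equivalent to a system $\theta'$ with latent dimension $13$ and at most $K$ regimes. By adding unused regimes, we may assume that $\theta'$ has exactly $K$.

Revealing words have length at least five. By Lemmas 10 and 14(i), $\theta'$ therefore has the skeleton law of $\theta_+$ up to time $4$. By Lemma 15, it is isomorphic to $\theta_+$ or $\theta_-$.

A revealing word of length $N+3$ contains exactly one $\star$. Hence the skeleton law of $\bar\theta$ up to time $N+3$ is the average of those of $\theta_+$ and $\theta_-$. These two laws differ by Lemma 14(iii), so their average equals neither. This contradicts Lemma 10.

A regime can therefore be removed from $\bar\theta$ exactly when the machine does not halt. ∎

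### B.3 Proof of Theorem 9

(i) Lemma 16 gives $T^*(K,m,n)\le D$. It also expresses equivalence at that size by a fixed finite list of polynomial equations with rational coefficients. Identifiability at that size is then a fixed first-order formula in $\theta$. By Proposition 3, it is a fixed Boolean combination of polynomial equations and inequalities. Both conditions can be evaluated on rational inputs in polynomial time.

(ii) Suppose that a machine halts in $N$ steps. By Lemmas 10 and 14(iii), its systems $\theta_+$ and $\theta_-$ have the same law of $x_{0:N+2}$ and are not equivalent. Hence

$$
T^*(K,13,1)\ge N+3,
$$

where $K$ is computable from the machine. Likewise, Appendix B.1 gives

$$
T^*(2,m,1)\ge(N+1)B,
$$

where $m=10(2^B-1)+1$ is computable from the machine. A computable upper bound on either function would bound the running time of every halting machine. Running the machine for that many steps would then decide whether it halts, contradicting Proposition 2. ∎
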